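# Secure Semantic Communication Over General Wiretap Channels: Encryption Separates From Joint Source-Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what a secret key contributes to lossy joint source-channel coding (JSCC) of a semantic source. We consider a finite memoryless source with a semantic and an observed part, an arbitrary discrete memoryless wiretap channel, and an eavesdropper who sees only her channel output. We prove that a key of rate $R_K$ raises the optimal semantic, observed and joint equivocations simultaneously by exactly $R_K$, each until it saturates. The whole rate-distortion-equivocation region is attained by a keyed permutation of the source samples followed by a keyless code, and the permutations depend only on the blocklength and the key size. Hence encryption separates on every such channel, although an example shows that source and channel coding do not. At blocklength $k$, the separation costs no distortion and only $O(\log k)$ bits of leakage. The law for the region extends to memoryless networks with a common key, both for memoryless sources on general alphabets and for finite stationary ergodic sources. In the finite point-to-point model we also treat list secrecy, and we bound the value of a key bit when the eavesdropper has side information. The proofs need no single-letter formula for the keyless region, and we do not provide one in general.

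## I. Introduction

Semantic communication systems often map source samples directly to channel inputs. Such a system has no bit stream between a compressor and a channel code, so there is no natural place for a one-time pad. This difficulty has motivated designs in which encryption and JSCC are built together [3].

Kozlov, Mirmohseni and Tafazolli [1] gave an information-theoretic model of the problem. A source has a semantic part $S$ and an observed part $U$. It is sent over a wiretap channel with the help of a key, under two distortion constraints and three equivocation constraints. They derived inner and outer bounds, and asked whether source coding, encryption and channel coding can be separated without loss.

We answer this question. Source and channel coding cannot be separated in general. Encryption can always be separated from the other two: in the model of [1], nothing that a code does with its key is asymptotically better than shuffling the source samples with it.

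### A. Related Works

Shannon [4] showed that compression followed by a one-time pad is optimal over a noiseless link. Yamamoto [5] proved three-way separation for lossy transmission of a single-component source over a degraded wiretap channel, and Merhav [6] added degraded side information. For semantic sources, the best result we know is [2]. Its bounds meet for less noisy channels, and whenever one input distribution attains both capacity and secrecy capacity. Each of these theorems first finds a single-letter region and then attains it digitally. That method gives no answer when the region is unknown or when digital schemes are suboptimal, as happens with side information [7] and with list secrecy [8].

The cipher that we use is not new. Following work on compressing encrypted data [9], Kang and Liu [10] placed a keyed permutation before an optimal rate-distortion code and proved it optimal over a noiseless link. Yu, Li and Li [11] placed it before a symbol-by-symbol map, and proved it optimal for list secrecy under conditions on the channel and distortion parameters. These are the closest works to ours. Here the inner code is arbitrary, the protected component may be hidden from the encoder, and optimality needs no condition on the channel.

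Our random-coding estimate follows the resolvability argument of Hou and Kramer [12]. Encryption with expander graphs is due to Dodis and Smith [13], and Wakakuwa [14] studied the randomness needed to average a state over a group.

### B. Contributions and Paper Structure

Unless stated otherwise, alphabets are finite, the source is memoryless, and the eavesdropper has no side information.

1. For every discrete memoryless wiretap channel and both encoder cases of [1], the region with a key is an exact translate of the keyless region, truncated at full secrecy. A cipher that is independent of the source, the channel and the code attains it. Strong secrecy costs nothing extra (Theorem 3).
2. Any keyed code can be replaced by a mixture of at most six shuffled keyless codes, with the same blocklength, key budget and distortions. We find the worst-case extra leakage to within an additive constant (Theorem 4).
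3. The translation law holds in memoryless networks with a common key, for memoryless sources on general alphabets and for finite stationary ergodic sources (Theorem 5). In the point-to-point model, encryption also separates against a guessing eavesdropper (Theorem 6).
4. With one protected component and side information at the eavesdropper, a key bit is worth between $1-\eta$ and $1$ bits, where $\eta$ is a contraction coefficient of the source. The constant $1-\eta$ is best possible whenever $\eta<1$ (Theorem 7).

Section II states the problem. Sections III and IV give the converse and the achievability scheme, and Section V gives the extensions. Section VI solves a Gaussian and a binary model, the latter showing that source-channel separation fails. Section VII concludes. The appendices contain the remaining proofs.

### Notation

Logarithms are in base 2, $[x]^+=\max\{0,x\}$ and $\log^+x=[\log x]^+$. We write $H_b$ for binary entropy and $\mathcal B(p)$ for the Bernoulli law. The symmetric group $\mathfrak S_k$ acts on sequences by permuting coordinates. The type of $T^k$ is $\tau_T$, or simply $\tau$. There are at most $(k+1)^{|\mathcal T|}$ types, so $H(\tau_T)=O(\log k)$. In proofs, $t$ and $z$ denote whole sequences.

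## II. Problem Statement and Supplementary Results

### A. Problem Statement

The source letters $W_i=(S_i,U_i)$ are independent and identically distributed (i.i.d.). The encoder observes $V^k$, where $V=U$ in Case 1 and $V=W$ in Case 2. The memoryless channel is $p_{Y,Z|X}$. All alphabets are finite. The distortion measures $d_s,d_u$ are finite, nonnegative and averaged over the block. The letter $T$ stands for any of the protected components $S$, $U$ and $W$.

**Definition 1 (Code).** A $(k,n)$ code $c$ consists of a key $K\sim p_K$ on a finite set $\mathcal K$, independent of the source and the channel noise, a stochastic encoder $(V^k,K)\mapsto X^n$, and a decoder $(Y^n,K)\mapsto(\hat S^k,\hat U^k)$. It is *keyless* if $|\mathcal K|=1$. Fixing $K=\kappa$ gives a keyless code $c_\kappa$.

For a code $c$ and a component $T$, put

$$f_c(t,z)=\frac{p(t,z)}{p(t)p(z)},\qquad I_T(c)=I(T^k;Z^n)=\mathbb E\log f_c(T^k,Z^n).\tag{1}$$

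The *leakage in excess of $\ell$ bits* is

$$J_T(c,\ell)=\mathbb E\,[\log f_c(T^k,Z^n)-\ell]^+ .\tag{2}$$

**Definition 2 (Achievable Region).** A tuple $(r,R_K,\mathbf D,\boldsymbol\Lambda)\in\mathbb R_+^7$, with $\mathbf D=(D_s,D_u)$ and $\boldsymbol\Lambda=(\Lambda_S,\Lambda_U,\Lambda_W)$, is achievable if for every $\epsilon>0$ some code with $k\ge1/\epsilon$ satisfies

$$n/k\le r+\epsilon,\qquad \log|\mathcal K|\le k(R_K+\epsilon),$$

$$\mathbb E\,d_s(S^k,\hat S^k)\le D_s+\epsilon,\qquad \mathbb E\,d_u(U^k,\hat U^k)\le D_u+\epsilon,$$

$$I_T(c)\le k(\Lambda_T+\epsilon)\quad\text{for every }T.$$

The set of achievable tuples is $\mathcal R$. The set of $(r,\mathbf D,\boldsymbol\Lambda)$ achievable by keyless codes is $\mathcal R_0$.

This is the region of [1], whose equivocations are $\Delta_T=H(T)-\Lambda_T$. The condition $k\ge1/\epsilon$ has no effect for memoryless sources, because a code can be repeated. We write $c^N$ for $N$ independent repetitions of $c$.

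**Definition 3 (Shuffled Code).** A *permutation codebook* is a tuple $\mathcal P=(\pi_1,\dots,\pi_M)\in\mathfrak S_k^M$. For a keyless code $c$, the code $c\circ\mathcal P$ has a key $K$ uniform on $\{1,\dots,M\}$. It feeds $\pi_KV^k$ to the encoder of $c$, and applies $\pi_K^{-1}$ to both outputs of the decoder of $c$.

A *mixture* of codes uses one more independent key symbol to choose which code to run. Its distortions are the averages of those of its members. Its leakages are at most the averages, since revealing the extra symbol can only help the eavesdropper.

### B. Background

**Lemma 1.** If $\xi\ge0$ and $\mathbb E\xi\le1$, then $\mathbb E\log^+\xi\le 0.54$.

*Proof.* We have $\log^+x\le x(\log e)/e$ for $x\ge0$. ∎

The next lemma is a form of the Alon–Roichman theorem [15]. For a codebook $\mathcal P$, let $(\mathsf Ah)(t)=\frac1M\sum_{i}h(\pi_it)$.

**Lemma 2 (Expanding Codebook).** Let $a=8\ln(4\,k!)$. For all $k$ and $M$ there is a codebook $\mathcal P^*$, depending only on $(k,M)$, with the following property. For every type class over every finite alphabet, and every real function $h$ on it with mean $\bar h$,

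$$\|\mathsf Ah-\bar h\|_2^2\le\frac aM\|h\|_2^2,\tag{3}$$

where means and norms refer to the uniform law on the class.

*Proof.* On $L^2(\mathfrak S_k)$, let $(R_\pi h)(\sigma)=h(\pi\sigma)$, and let $R$ be the projection onto constants. For independent uniform $\pi_i$, the matrices $R_{\pi_i}-R$ have mean zero and norm at most one. The matrix Hoeffding inequality [16, Theorem 1.3], applied to their self-adjoint dilations, gives

$$\Pr\Big\{\Big\|\sum_i(R_{\pi_i}-R)\Big\|\ge x\Big\}\le 2\,k!\,e^{-x^2/(8M)}.$$

At $x^2=aM$ the right side is $1/2$, so some codebook avoids this event. To obtain (3), fix $t_0$ in the class and lift $h$ to $\sigma\mapsto h(\sigma t_0)$. The lift preserves means and norms. ∎

The last lemma comes from the converse proof and the cardinality bounds of Csiszár and Körner [17]. We use it only in Section VI.

**Lemma 3.** For any finite random variable $C\to X^n\to(Y^n,Z^n)$ there exist $Q_0\to Q_1\to X\to(Y,Z)$, with alphabets bounded in terms of $|\mathcal X|$, such that $I(C;Y^n)\le nI(Q_1;Y)$ and

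$$I(C;Y^n)-I(C;Z^n)=n\,[I(Q_1;Y|Q_0)-I(Q_1;Z|Q_0)].$$

## III. Converse Result

**Theorem 1 (Converse).** In the model of Section II:

(a) Every code $c$ with $|\mathcal K|\le2^\ell$ satisfies, for every $T$,

$$I_T(c)\ge\sum_\kappa p_K(\kappa)J_T(c_\kappa,\ell)-1.1.\tag{4}$$

(b) If $(r,R_K,\mathbf D,\boldsymbol\Lambda)\in\mathcal R$, then $(r,\mathbf D,\boldsymbol\Lambda+R_K\mathbf 1)\in\mathcal R_0$, where $\mathbf 1=(1,1,1)$.

Part (b) is the classical fact that a key hides no more than its length. Part (a) refines it: key bits left over on one outcome cannot offset a shortage on another.

### A. Proof of Theorem 1

*1) Finite Blocklength:* Since $K$ is independent of $T^k$, Bayes' rule gives

$$f_{c_\kappa}(t,z)=f_c(t,z)\,\frac{p(\kappa|t,z)}{p(\kappa|z)}\le\frac{f_c(t,z)}{p(\kappa|z)}.$$

Therefore

$$\sum_\kappa p_K(\kappa)J_T(c_\kappa,\ell)\le\mathbb E\log^+f_c+\mathbb E\log^+\frac{2^{-\ell}}{p(K|Z^n)}.$$

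The first term equals $I_T(c)+\mathbb E\log^+(1/f_c)$. Both $1/f_c$ and $2^{-\ell}/p(K|Z^n)$ have mean at most one, so Lemma 1 gives (4).

*2) Region:* The distortions of $c$ are the $p_K$-averages of those of the codes $c_\kappa$, and

$$\sum_\kappa p_K(\kappa)I_T(c_\kappa)=I(T^k;Z^n,K)\le I_T(c)+\log|\mathcal K|.$$

Run the codes $c_\kappa$ on successive blocks in a fixed public order, with frequencies approaching $p_K$. The result is a keyless code whose leakages add over the blocks. This proves (b). ∎

## IV. Achievability Scheme

We first show that shuffling attains (4) up to a logarithmic term, whatever the inner code is. Let $b=\lceil k\log|\mathcal T|\rceil+1$ and $\omega_k=\log(5ab)=O(\log k)$.

**Theorem 2 (Achievability).** In the model of Section II, let $c$ be any keyless code. For every $\mathcal P$, the code $c\circ\mathcal P$ has the same distortions as $c$. Moreover, for every $T$:

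(a) If $\pi_1,\dots,\pi_M$ are independent and uniform, then

$$\mathbb E_{\mathcal P}\,I_T(c\circ\mathcal P)\le J_T(c,\log M)+H(\tau_T)+1.\tag{5}$$

(b) The fixed codebook of Lemma 2 satisfies

$$I_T(c\circ\mathcal P^*)\le J_T(c,\log M)+H(\tau_T)+\omega_k.\tag{6}$$

Combining Theorems 1 and 2 gives the main results.

**Theorem 3 (Separation of Encryption).** In the model of Section II, for every wiretap channel, both encoder cases and every nonnegative tuple,

$$(r,R_K,\mathbf D,\boldsymbol\Lambda)\in\mathcal R\iff(r,\mathbf D,\boldsymbol\Lambda+R_K\mathbf 1)\in\mathcal R_0.\tag{7}$$

Every point of $\mathcal R$ is achieved by codes $c\circ\mathcal P^*$ with $c$ keyless. They can be chosen so that the unnormalised leakage $I(T^k;Z^n)$ is at most $\epsilon$ for every $T$ with $\Lambda_T=0$.

In terms of equivocation, the triples achievable with a key are exactly those with

$$\Delta_T\le\min\{H(T),\ \Delta_T^0+R_K\}\quad\text{for every }T,$$

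where $(\Delta_T^0)$ is achievable without a key at the same $r$ and $\mathbf D$. In particular, the least keyless leakage rate about $T$ equals the least key rate that makes $T$ strongly secret.

**Theorem 4 (Finite Blocklength).** In the model of Section II, let $c$ be any $(k,n)$ code with $|\mathcal K|\le2^\ell$, where $\ell\ge3$ is an integer. There is a mixture $c'$ of at most six shuffled keyless $(k,n)$ codes, with at most $2^\ell$ key values in total, that has exactly the distortions of $c$ and satisfies

$$I_T(c')\le I_T(c)+H(\tau_T)+6\quad\text{for every }T.\tag{8}$$

At a further cost of $\omega_k$ in (8), all members of the mixture can use $\mathcal P^*$.

**Remark 1.** The term $H(\tau_T)$ is necessary. Let $S=U$ be uniform on an alphabet whose size is a power of two. Let $Y=Z=X$ on the same alphabet, and let $n=k$. A one-time pad has zero Hamming distortion and zero leakage. In a zero-distortion mixture of six shuffled codes, $Z^n$ and the choice of member determine $\tau_T$. Its leakage is therefore at least $H(\tau_T)-3$.

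### A. Comparison to Known Results

In the outer bound of [2], the key enters through $[I(T;\hat S,\hat U)-R_K-rC_s]^+$, where $C_s$ is the secrecy capacity. It enters the inner bound of [2] in the same way. Theorem 3 shows that the true region depends on $R_K$ in this manner even where those bounds do not meet. It also shows, for every channel, that the whole key counts towards all three equivocations at once. The key need not be divided between the components, as suggested in [1, Remark 2].

The optimality results of [10], [11] compare a particular inner code with a single-letter converse. Theorem 4 instead compares an arbitrary keyed code with its own shuffled versions $c_\kappa\circ\mathcal P$. This is why no knowledge of the optimal code is needed.

### B. Proof of Theorem 2

*1) Distortion Analysis:* For every $i$, the sequence $\pi_iW^k$ has the law of $W^k$. Hence, given $K=i$, the tuple $(\pi_iW^k,Z^n,\pi_i\hat S^k,\pi_i\hat U^k)$ has the law that $c$ induces. In Case 1, the permutation of $S^k$ occurs only in this analysis. A common permutation of source and reconstruction does not change their distortion, which proves the first claim.

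Write $f=f_c$. The same observation shows that shuffling preserves the law of $(\tau,Z^n)$ and that

$$f_{c\circ\mathcal P}(t,z)=\frac1M\sum_{i=1}^Mf(\pi_it,z).\tag{9}$$

Since $T^k$ is uniform on each type class, the average over all permutations is

$$g(t,z):=\frac1{k!}\sum_{\pi\in\mathfrak S_k}f(\pi t,z)=\frac{p(\tau|z)}{p(\tau)}\le\frac1{p(\tau)},\tag{10}$$

where $\tau$ is the type of $t$.

*2) Equivocation Analysis for a Random Codebook:* Condition on $(K,\pi_K,T^k,Z^n)$. The unused permutations remain uniform, so each of their terms in the sum (9) has mean $g(T^k,Z^n)$. Jensen's inequality and $\log(x+y)\le1+\log^+x+\log^+y$ give

$$\mathbb E\log f_{c\circ\mathcal P}(T^k,Z^n)\le1+\mathbb E\log^+\frac{f(\pi_KT^k,Z^n)}M+\mathbb E\log^+g(T^k,Z^n).\tag{11}$$

The middle term is $J_T(c,\log M)$, and the last is at most $H(\tau)$ by (10). This proves (5).

*3) Equivocation Analysis for the Fixed Codebook:* Fix $(\tau,z)$ of positive probability, and let $u$ be uniform on the class of $\tau$. Under $c$, the conditional law of $T^k$ has density $h=f/g\le|\mathcal T|^k$ with respect to $u$. Under $c\circ\mathcal P^*$ it has density $\mathsf Ah$.

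Split $h$ into the levels

$$h_0=h\,\mathbb 1\{h\le1\},\qquad h_j=h\,\mathbb 1\{2^{j-1}<h\le2^j\},\quad1\le j<b.$$

Put $q_j=\mathbb E_uh_j$, and discard levels with $q_j=0$. The density $h_j/q_j$ has squared norm at most $2^j/q_j$. For any density $\phi$, Jensen's inequality gives $D(\phi u\|u)\le\log\|\phi\|_2^2$. By convexity of divergence and (3),

$$\begin{aligned}
D((\mathsf Ah)u\,\|\,u)&\le\sum_jq_j\log\Big(1+\frac{a2^j}{Mq_j}\Big)\\
&\le\sum_jq_j\Big(\log\frac{3a}{q_j}+[j-1-\log M]^+\Big)\\
&\le\log(3ab)+\mathbb E_{hu}[\log h-\log M]^+ .
\end{aligned}$$

Now average over $(\tau,z)$. The left side becomes $I(T^k;Z^n|\tau)$. Since $\log h=\log f+\log(1/g)$ and $\mathbb E(1/g)\le1$, Lemma 1 bounds the last term by $J_T(c,\log M)+0.54$. Adding $I(\tau;Z^n)\le H(\tau)$ and using $3\cdot2^{0.54}<5$ gives (6). ∎

### C. Proof of Theorem 3

The forward implication is Theorem 1(b). For the reverse, fix $\epsilon>0$. Take a keyless $(k,n)$ code $c$ that meets the rate and distortion constraints within $\epsilon$ and has $I_T(c)\le k(\Lambda_T+R_K+\epsilon)$ for every $T$. Put

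$$m=Nk,\qquad M=\lceil2^{m(R_K+2\epsilon)}\rceil,$$

and consider $c^N\circ\mathcal P^*$. The variable $\log f_{c^N}$ is a sum of $N$ i.i.d. terms with mean $I_T(c)$. By the law of large numbers in $L^1$,

$$\frac1mJ_T(c^N,\log M)\longrightarrow\Big[\frac{I_T(c)}k-R_K-2\epsilon\Big]^+\le\Lambda_T.\tag{12}$$

The other terms of (6) are $O(\log m)$. The distortions and the ratio $n/k$ are unchanged. As $\epsilon$ is arbitrary, the tuple is achievable. Appendix A proves the statement on unnormalised leakage. ∎

### D. Proof of Theorem 4

Draw $\kappa\sim p_K$ and an independent random codebook with $M=2^{\ell-3}$. Consider the vector in $\mathbb R^5$ formed by the two distortions and three leakages of $c_\kappa\circ\mathcal P$. Its expected distortions are those of $c$. By (5) and (4), its expected leakage about $T$ is at most

$$\sum_\kappa p_K(\kappa)J_T(c_\kappa,\ell)+3+H(\tau_T)+1\le I_T(c)+H(\tau_T)+5.1.$$

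By Carathéodory's theorem, the expected vector is a convex combination of at most six realisations. Their mixture has at most $6M\le2^\ell$ key values and satisfies (8). Using (6) in place of (5) gives the last statement. ∎

## V. Extensions

### A. Networks, General Alphabets and Memory

A *memoryless network* has finitely many terminals connected by a memoryless channel, with relaying and interaction allowed. Each terminal is given a letterwise function of a source block $W^k$, and may output a reconstruction. All legitimate terminals share the key, and eavesdroppers observe only channel outputs. There are finitely many constraints. Each bounds an expected per-letter distortion, an expected per-letter input cost, or the leakage rate of a letterwise function $T$ of $W$ to one eavesdropper. Alphabets are standard Borel, and distortions and costs are finite and nonnegative. The regions $\mathcal R$ and $\mathcal R_0$ are defined as before.

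**Theorem 5.** The equivalence (7) holds in every memoryless network if the source is i.i.d., or if it is stationary and ergodic on a finite alphabet. The region is achieved by mixtures of shuffled keyless codes.

The proof is in Appendix B.

### B. A Guessing Eavesdropper

Return to the model of Section II. Fix $T$, a finite alphabet $\check{\mathcal T}$, a per-letter distortion $d_e$ and a level $D_e$. After seeing $Z^n$, the eavesdropper lists $L$ sequences in $\check{\mathcal T}^k$. Let $P_c(L)$ be her best probability of including one within distortion $D_e$ of $T^k$. Put

$$s=1+\lceil k\ln|\check{\mathcal T}|\rceil,\qquad\nu=2s(k+1)^{|\mathcal T|}.$$

**Theorem 6.** For every $L\ge1$ and every $(k,n)$ code $c$ with $|\mathcal K|\le M$, there is a mixture $c'$ of at most four shuffled keyless $(k,n)$ codes, with at most $4M$ key values, that has the distortions of $c$ and satisfies

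$$P_{c'}(L)\le6\,P_c(\nu L)\le6\nu\,P_c(L).$$

The factor $\nu$ is polynomial in $k$. Hence, on every channel, separate encryption loses nothing in list-secrecy rate [18] or in the exponent of a successful guess [19]. The proof is in Appendix C.

### C. Side Information at the Eavesdropper

In the model of Section II, suppose the eavesdropper also sees $E^k$, where the pairs $(W_i,E_i)$ are i.i.d. and finite-valued. A key bit can then be worth less than a bit of equivocation, as is known for noiseless links [20]. We determine the worst case.

Fix one component $T$ and a feasible pair $(r,\mathbf D)$. Let $\Lambda^E(R_K)$ be the least achievable value of $\frac1kI(T^k;Z^n|E^k)$. Put $F=(T,E)$, assume $I(V;F)>0$, and define

$$\eta=\sup\frac{I(Q;E)}{I(Q;F)},$$

where the supremum is over finite $Q\to V\to F$ with $I(Q;F)>0$. Note that $\eta=0$ exactly when $E$ is independent of $V$.

**Theorem 7.** For every discrete memoryless wiretap channel and every $\delta\ge0$,

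$$[\Lambda^E(R_K)-\delta]^+\le\Lambda^E(R_K+\delta)\le[\Lambda^E(R_K)-(1-\eta)\delta]^+ .\tag{13}$$

For every source with $\eta<1$, the constant $1-\eta$ cannot be increased. This holds already for lossless transmission of $V$ over a noiseless channel.

The proof is in Appendix D.

## VI. Special Cases: Gaussian and Binary Models

### A. Gaussian System Model

Consider a distributed form of Case 1. The semantic source is $S\sim\mathcal N(0,1)$. Each of $m$ sensors observes $U_j=S+N_j$, with independent $N_j\sim\mathcal N(0,\sigma^2)$, and transmits with power at most $P$. The receiver and the eavesdropper both see $\sum_jX_j$ plus unit-variance Gaussian noise. Let $r=1$, use squared error for $S$, and protect only $S$. Put

$$\alpha^2=\frac P{1+\sigma^2},\qquad D^*=\Big(1+\frac{m^2\alpha^2}{1+m\alpha^2\sigma^2}\Big)^{-1}.$$

**Corollary 1.** With a key common to the sensors and the receiver, $(R_K,D_s,\Lambda_S)$ is achievable if and only if

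$$D_s\ge D^*,\qquad\Lambda_S\ge\Big[\frac12\log^+\frac1{D_s}-R_K\Big]^+ .$$

*Proof.* Gastpar [21] proved that $D^*$ is the least distortion of keyless codes, and that $X_j=\alpha U_j$ attains it. The eavesdropper can run any keyless decoder, so the keyless leakage rate is at least $\frac12\log^+(1/D_s)$. Uncoded transmission at a suitably reduced power attains this bound. Now apply Theorem 5. ∎

Thus the best distortion of the analog network is compatible with zero semantic leakage rate, at key rate $\frac12\log(1/D^*)$.

### B. Binary System Model

Let $S$ and $U$ be independent fair bits, with Case 2 encoding, Hamming distortions and $r=1$. The channel input is a pair of bits $X=(X_1,X_2)$, and

$$Y=(X_1,\ X_2\oplus N),\qquad N\sim\mathcal B(p),\qquad H_b(p)=\tfrac12,\quad p<\tfrac12.$$

With probability $q\in[0,1)$ the eavesdropper receives $X$. Otherwise she receives $X_2$ or $X_1\oplus X_2$, with equal probabilities. She knows which case occurred. We require $D_s=0$ and $D_u=p$, and protect only $S$.

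Call a sequence of codes *digital* if it works as follows. The encoder maps the source and key to a message $C$ of $O(k)$ bits, and generates $X^n$ from $C$ alone. The receiver recovers $C$ from $Y^n$ with vanishing error probability, and reconstructs from this estimate and the key. This class includes any cascade of compressor, cipher and wiretap code, as well as the scheme of [2].

**Corollary 2.** The least achievable $\Lambda_S$ is $[q-R_K]^+$. Digital codes have $\Lambda_S\ge\frac{1+q}2-R_K$.

*Proof.* The keyless code $X=(S,U)$ meets the distortions and has $I(S;Z)=q$. For any keyless code meeting them, Fano's inequality gives

$$H(S^k|Z^n)\le H(S^k|X^n)+H(X^n|Z^n)\le o(k)+n(1-q).$$

So the least keyless leakage rate is $q$, and Theorem 3 gives the first claim.

For digital codes, the distortions force $I(C;Y^n)\ge I(W^k;Y^n|K)\ge\frac32k-o(k)$, and $\frac32$ is the capacity of the main channel. Fano's inequality also gives

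$$H(S^k|Z^n)\le kR_K+I(C;Y^n)-I(C;Z^n)+o(k).$$

Apply Lemma 3 and pass to a convergent subsequence of the auxiliary laws. In the limit $I(Q_1;Y)=\frac32$, so $I(X;Y|Q_1)=0$. Distinct inputs have distinct output laws, so $X$ is a function of $Q_1$. Hence the equivocation rate of $S$ is at most $R_K+\max_{p_X}[I(X;Y)-I(X;Z)]$.

The convexity in Mrs. Gerber's lemma [22] gives $I(B;B\oplus N)\le(1-H_b(p))H(B)$ for any bit $B$ independent of $N$. Thus

$$I(X;Y)\le H(X_1)+\tfrac12H(X_2|X_1).$$

Also $H(X_2)+H(X_1\oplus X_2)\ge H(X)$, so $I(X;Z)\ge\frac{1+q}2H(X)$. The difference is at most $\frac{1-q}2$, which proves the second claim. ∎

Full semantic secrecy therefore needs key rate $q$, whereas digital codes need at least $(1+q)/2$. The ratio is unbounded as $q\to0$. Taking the pair $(S,U)$ as the observation gives the same example in Case 1.

## VII. Concluding Remarks

We have answered the separation question of [1]. Source and channel coding must sometimes be designed together, but encryption can always be designed apart from both. One permutation codebook serves every finite memoryless source, channel and code, and it operates within the block that the code already uses. The same results give leakage an operational meaning: it is the key rate needed to remove it.

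The problem with a key is thereby reduced to the keyless problem, which we have not solved for general channels. We also leave open the exact value of the key between the bounds (13), and networks in which different terminals hold different keys.

# Supplementary Material

## Appendix A: Strong Secrecy

Keep $c$, $m$ and $M$ from Section IV-C. A permutation cannot hide the type, so we let the keyless encoder replace it.

*1) Replacing the Type:* The encoder draws an independent i.i.d. sequence from $p_V$ and records its type $\sigma$. It picks $\tilde V^m$ uniformly among the sequences of type $\sigma$ nearest to $V^m$ in Hamming distance, and feeds $\tilde V^m$ to $c^N$. Call this keyless code $\tilde c$.

The law of $(W^m,\tilde V^m)$ is invariant under common permutations, and $\sigma$ is independent of $W^m$. So, given $(\tau_T,\sigma)$, the sequence $\tilde V^m$ is uniform on the class of $\sigma$. It follows that $\tilde V^m$ is i.i.d. with law $p_V$ and is independent of $\tau_T$. The eavesdropper's output $\mathbf Z$ is then also independent of $\tau_T$.

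For the analysis, put $\tilde W_i=W_i$ if $\tilde V_i=V_i$, and otherwise draw $\tilde W_i$ afresh from $p_{W|V}(\cdot|\tilde V_i)$. Given $(V^m,\tilde V^m)$, these letters are independent with laws $p_{W|V}(\cdot|\tilde V_i)$. Hence $\tilde W^m$, $\mathbf Z$ and the reconstructions have the joint law induced by $c^N$.

Both types concentrate around $p_V$. So, for each $\delta>0$, the sequences $W^m$ and $\tilde W^m$ differ in at most $\delta m$ places, except with exponentially small probability. The distortions therefore change by $o(1)$, and $H(T^m|\tilde T^m)=o(m)$. Replacing the type commutes in law with permutations, so

$$I_T(\tilde c\circ\mathcal P^*)\le I_T(c^N\circ\mathcal P^*)+o(m).$$

Thus all the constraints of Definition 2 are preserved.

*2) Vanishing Leakage:* Let $\Lambda_T=0$, and work under $\tilde c$. Let $\mathcal G$ be the event that $T^m$ and $\tilde T^m$ differ in at most $\delta m$ places and that

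$$\log f_{c^N}(\tilde T^m,\mathbf Z)\le m(R_K+\epsilon+\delta).$$

By Hoeffding's inequality, $\Pr(\mathcal G^c)$ is exponentially small.

Let $p_{\min}$ be the least positive value of $p_T$, and let $\delta<\frac12$. At most $2^{mH_b(\delta)}$ sequences $\tilde t$ lie within distance $\delta m$ of $t$. If $p(t)>0$, each of them has $p(\tilde t)\le p(t)p_{\min}^{-\delta m}$. Summing over them, for small enough $\delta$ we get

$$\Pr\{T^m=t,\mathbf Z=z,\mathcal G\}\le\gamma\,p(t)p(z),\qquad\gamma=2^{m(R_K+3\epsilon/2)}.$$

Take norms under $p(t)p(z)$. We have shown that $f_{\tilde c}=f_1+f_2$, where $\|f_1\|_2^2\le\gamma$ and $\|f_2\|_1=\Pr(\mathcal G^c)$. Let $\Pi$ denote averaging over type classes. Since $\mathbf Z$ is independent of $\tau_T$, we have $\Pi f_{\tilde c}=1$. By (9) and Lemma 2 at length $m$,

$$\theta:=\|f_{\tilde c\circ\mathcal P^*}-1\|_1=\|(\mathsf A-\Pi)(f_1+f_2)\|_1\le\sqrt{a\gamma/M}+2\Pr(\mathcal G^c).$$

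This is exponentially small in $m$. For $\theta\le\frac12$, continuity of entropy [23, Lemma 2.7] bounds the leakage by $\theta\log(|\mathcal T|^m|\mathcal Z|^{Nn}/\theta)$, which tends to zero. ∎

## Appendix B: Proof of Theorem 5

To shuffle in a network, every terminal permutes its source observations by $\pi_K$ and its reconstructions by $\pi_K^{-1}$. Choose a keyless code $c$ and the integer $M$ as in Section IV-C. We shuffle $c^N$ with independent uniform permutations of its $N$ *blocks*. Each block is still processed by one copy of $c$, so distortions and costs are unchanged.

It suffices to bound each leakage on average over the codebook. Carathéodory's theorem then gives a mixture of boundedly many codebooks that meets all the bounds. Write $\mathbf T$ for the $N$ blocks of the protected component and $\mathbf Z$ for the eavesdropper's output. Let $\tau$ now denote the empirical distribution of those blocks.

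*1) Memoryless Sources:* The proof of Theorem 1(b) applies unchanged. Since $I_T(c)<\infty$, the density $f_c$ exists and its logarithm is integrable. So (9), (11) and (12) hold, with $g$ the average over block permutations. This $g$ is the density of $(\tau,\mathbf Z)$ with respect to the product of its marginals. By Lemma 1, $\mathbb E\log^+g\le I(\tau;\mathbf Z)+0.54$. It remains to show that $I(\tau;\mathbf Z)=o(N)$.

Fix $\delta>0$. Mutual information is a supremum over finite partitions, so some finite-valued map $\phi$ satisfies $I(T^k;Z^n|\phi(T^k))\le\delta$ under $c$. Let $\Phi$ be the sequence of the $N$ values of $\phi$, and let $\tau'$ be its type. The conditional law of $\tau$ given $\Phi$ depends only on $\tau'$. Hence, under $c^N$,

$$I(\tau;\mathbf Z)\le I(\tau;\Phi)+I(\tau;\mathbf Z|\Phi)\le H(\tau')+N\delta=O(\log N)+N\delta.$$

As $\delta$ is arbitrary, the claim follows.

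*2) Ergodic Sources, Converse:* Let $\bar H$ be the entropy rate of $W$, and put $\epsilon_k=H(W^k)/k-\bar H\to0$. For any $N$ disjoint blocks of length $k$, let $\mathsf P$ be their joint law and $\mathsf Q$ the product of their marginals. Any $Nk$ letters have entropy at least $Nk\bar H$, so $D(\mathsf P\|\mathsf Q)\le Nk\epsilon_k$.

Feed both laws into the same code, and let $f^{\mathsf Q}$ be the density (1) under $\mathsf Q$. Data processing gives

$$I_{\mathsf P}(\mathbf T;\mathbf Z)\le D(\mathsf P_{\mathbf{TZ}}\|\mathsf Q_{\mathbf T}\times\mathsf Q_{\mathbf Z})\le Nk\epsilon_k+\mathbb E_{\mathsf P}\log f^{\mathsf Q}.\tag{14}$$

For codes run on successive blocks, the last term is the sum of their leakages. The time sharing in Theorem 1(b) therefore costs only $\epsilon_k$ per letter, which proves the converse.

*3) Ergodic Sources, Achievability:* Arrange $N=kN_0$ blocks in $k$ groups of $N_0$ consecutive blocks, and skip one letter after each group. The $k$ skipped letters are reconstructed by a constant. Their effect on the distortions and leakage rates vanishes as $N\to\infty$.

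We claim that the empirical law of the blocks converges in probability to $p_{W^k}$. Let $\vartheta$ be the shift. By the mean ergodic theorem, the frequency of a word $w$ in the first group converges in $L^1$ to a $\vartheta^k$-invariant function $\psi$. By stationarity, its frequency in group $j+1$ converges to $\psi\circ\vartheta^j$. The average of these $k$ limits is $\vartheta$-invariant, so it equals $p_{W^k}(w)$. This proves the claim.

Apply (14) to the shuffled code. Its density $f^{\mathsf Q}$ is given by (9). The derivation of (11) used only the uniformity of the unused permutations, so it remains valid under $\mathsf P$. We bound the two expectations on the right of (11).

Given the source blocks, $\log f(\pi_K\mathbf T,\mathbf Z)$ is a sum of independent terms. Each has one of finitely many integrable laws, determined by the value of its block. By the claim, the sum divided by $N$ tends to $I_T(c)$ in $L^1$.

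Next, (10) and the method of types give

$$\log^+g\le\log\frac1{\mathsf Q(\tau)}\le N\,D(\tau\|p_{T^k})+|\mathcal T|^k\log(N+1).$$

The divergence is bounded and tends to zero in probability, so this term has mean $o(N)$. The average leakage rate is therefore at most $\Lambda_T+\epsilon_k+o(1)$, and $\epsilon_k\to0$ as $\epsilon\to0$. ∎

## Appendix C: Proof of Theorem 6

Call $B(\check t)=\{t:d_e(t,\check t)\le D_e\}$ a ball. Let $\beta_\tau$ be the largest fraction of the class of $\tau$ covered by one ball. For each triple $(\kappa,z,\tau)$, define a measure on that class by

$$\mu(t)=\Pr\{K=\kappa,\ T^k=t,\ Z^n=z\}$$

under $c$. Write $|\mu|$ for its total mass, and $G_\mu(j)$ for the largest mass covered by $j$ balls. Put $x=sL/M$ and $j=\lfloor x\rfloor$.

*1) Attacks on the Shuffled Codes:* Draw $\kappa\sim p_K$ and a random codebook of size $M$, and let the eavesdropper know $\kappa$ and $\tau$. On the triple $(\kappa,z,\tau)$, a list $\mathcal L$ contributes

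$$\frac1M\sum_{i=1}^M\mu\Big(\bigcup_{\check t\in\mathcal L}B(\pi_i\check t)\Big)$$

to her success probability against $c_\kappa\circ\mathcal P$.

Remove $j$ balls from $\mu$ greedily, leaving a measure $\mu'$. The greedy gains are nonincreasing, so every ball has $\mu'$-mass at most $h^*=G_\mu(j+1)/(j+1)$. The contribution of any list of size $L$ is at most

$$G_\mu(j)+\frac LM\max_{\check t}\sum_{i=1}^M\mu'(B(\pi_i\check t)).$$

For fixed $\check t$, the summands are independent, lie in $[0,h^*]$, and have mean at most $|\mu|\beta_\tau$. If $h^*=0$ they vanish. Otherwise use $\mathbb Ee^{\xi/h^*}\le e^{2\mathbb E\xi/h^*}$, which holds for $\xi\in[0,h^*]$. Summing these exponential moments over $\check t$ and applying Jensen's inequality bounds the expected maximum by $2M|\mu|\beta_\tau+sh^*$.

Both $G_\mu(j)$ and $xh^*$ are at most $\min\{1,x\}G_\mu(j+1)$. The contribution is also trivially at most $|\mu|$. Summing over all triples gives

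$$\mathbb E\,P_{c_\kappa\circ\mathcal P}(L)\le2\min\{1,x\}\sum_\mu G_\mu(j+1)+2\sum_\tau p(\tau)\min\{1,L\beta_\tau\}.\tag{15}$$

*2) Attacks on the Original Code:* In the first attack, the eavesdropper picks $\min\{|\mathcal K|,sL\}$ distinct key values uniformly at random. For each of them and each type, she lists the best $j+1$ balls. The list has size at most $\nu L$, and each key value is picked with probability at least $\min\{1,x\}$. So the first term of (15) is at most $2P_c(\nu L)$.

In the second attack, she lists, for each type, $L$ independent random permutations of its best ball. A sequence of type $\tau$ is covered with probability at least

$$1-(1-\beta_\tau)^L\ge\tfrac12\min\{1,L\beta_\tau\}.$$

So the second term of (15) is at most $4P_c(\nu L)$.

Carathéodory's theorem, applied to the two distortions and the success probability, gives a mixture of at most four codes with $P_{c'}(L)\le6P_c(\nu L)$. Splitting a list into $\nu$ parts gives $P_c(\nu L)\le\nu P_c(L)$. ∎

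## Appendix D: Proof of Theorem 7

*1) Lower Bound:* Cut $\mathcal K$ into $\lceil2^{k\delta}\rceil$ cells of nearly equal size. Repeat the proof of Theorem 1(b), conditioned on $E^k$, with the cell index in place of the key. Asymptotically, this lowers the key budget by $\delta$ and raises the leakage rate by at most $\delta$.

*2) Upper Bound:* For any code, $Q_i=(Z^n,E^{i-1})$ satisfies $Q_i\to V_i\to F_i$. Therefore

$$I(E^k;Z^n)=\sum_iI(E_i;Q_i)\le\eta\sum_iI(F_i;Q_i)\le\eta\,I(F^k;Z^n).$$

With $\lambda=\frac1kI(T^k;Z^n|E^k)$ and $\lambda_F=\frac1kI(F^k;Z^n)$, this reads

$$\lambda\ge(1-\eta)\lambda_F.\tag{16}$$

If $\lambda_F=0$, then $\lambda=0$ and there is nothing to prove. Otherwise, note that the proof of Theorem 2 applies to $F$ in place of $T$, and to an inner code that has its own independent key. As in (12), an additional key rate $\lambda_F$ makes the leakage rate about $F$ vanish. The conditional leakage rate about $T$ then vanishes too.

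Do this on a fraction $\min\{1,\delta/\lambda_F\}$ of the blocks. The remaining leakage rate is $[\lambda-\delta\lambda/\lambda_F]^+$, which by (16) is at most $[\lambda-(1-\eta)\delta]^+$.

*3) Sharpness:* Let $Y=Z=X$, let $r$ be large, and require only that $V$ be reproduced with zero Hamming distortion. Put $R^*=I(V;F)$. By Fano's inequality,

$$I(F^k;Z^n)\ge I(F^k;Z^n,K)-\log|\mathcal K|\ge k(R^*-R_K)-o(k).$$

Since $\eta<1$, (16) shows that $\Lambda^E(R_K)>0$ for all $R_K<R^*$.

Fix $\epsilon>0$. Choose $Q\to V\to F$ with $\beta=I(Q;F)>0$ and $I(Q;E)\ge(\eta-\epsilon)\beta$. The encoder generates $Q^k$ letter by letter and sends it in the clear. It then sends each subsequence $(V_i:Q_i=q)$ uncoded behind its own shuffle, using $\lceil k\,p(q)I(V;F|Q=q)\rceil$ key bits.

Given $Q^k$, these subsequences are independent memoryless sources. So (6) and the law of large numbers give $I(F^k;Z^n|Q^k)=o(k)$. The total key rate is $I(V;F|Q)=R^*-\beta$, and hence

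$$\Lambda^E(R^*-\beta)\le I(Q;T|E)\le(1-\eta+\epsilon)\beta.$$

If the upper bound in (13) held with a constant larger than $1-\eta+\epsilon$, then $\Lambda^E$ would vanish at a key rate below $R^*$. This is a contradiction, and $\epsilon$ is arbitrary. ∎
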